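\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\safe}{\mathsf{safe}}

\title{Provable Copyright Protection for Published Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\emph{``Every book in literature, science and art, borrows, and must necessarily borrow, and use much which was well known and used before.''} --- Emerson v.\ Davies, 1845.
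\end{quote}
\begin{quote}
\emph{``[N]o plagiarist can excuse the wrong by showing how much of his work he did not pirate.''} --- Sheldon v.\ Metro-Goldwyn Pictures Corp., 1936.
\end{quote}

\begin{abstract}
Near access-freeness (NAF) bounds how much one output of a generative model depends on one training work. The bound weakens with every further query and says nothing once the weights are published. We show that the entire model can be protected, and that the price is the learner's \emph{excess log loss on the protected work}.

Suppose an arbitrary learner, trained on $n$ documents, loses at most $r$ bits against the true source on a fresh document, except with probability well below $1/n$. We turn it into a learner on $2n$ documents whose published model is $(r+O(\log n))$-NAF, and whose excess cross-entropy is at most twice the original plus a constant. Protection and quality hold on every dataset. The assumption on the source only bounds the probability that no model is released. No bound depends on the size of the model, the size of the domain or the number of queries, and the learner need not be accurate in total variation.

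We prove that the budget $r$ is optimal up to the additive logarithm when there is one spare document, and up to a constant factor at any constant data overhead. The general reduction is information-theoretic. For Bayesian learners we also give one that makes polynomially many oracle calls.
\end{abstract}

\section{Introduction}

A generative model trained on protected works may later reproduce them. Vyas, Kakade and Barak~\cite{VKB} proposed to control this risk through \emph{near access-freeness}: each output should be at most $2^k$ times as likely as under a safe model that never saw the work. The parameter $k$ may be large by the standards of privacy (about $500$ in their image experiment), as long as it is small next to the information content of a work. They obtained such models from an arbitrary learner by training on two halves of the data and keeping what the halves agree on.

That guarantee covers one output. Over many outputs the values of $k$ add up. Cohen~\cite{Cohen} showed that, for any $k>0$, a model can be $k$-NAF on every prompt and still let a user rebuild the whole training set. Li, Shen and Kawaguchi~\cite{VA3} gave a practical attack based on repeated queries. Published weights are not covered at all.

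The known remedy is differentially private training~\cite{DMNS,Cohen}. The general reductions from private to non-private distribution learning, due to Afzali et al.~\cite{Afzali}, start from a learner with small error in total variation. Language and image models are far from that regime. A model that loses a tenth of a bit per token on documents of $5000$ tokens is $500$ bits from the source, and its total variation error is typically almost $1$.

This leaves the basic question open. Given a learner that is good only in the sense of log loss, can we train a comparably good model, from a comparable amount of data, that stays protected however it is used?

\paragraph{Our contributions.}
We answer this question positively. Call a training algorithm \emph{lifetime $k$-NAF} if the law of the model itself is within a factor $2^k$ of a law generated without access to the work. If $P$ is the source and $q$ is the base learner's model, call $\log(P(z)/q(z))$ the \emph{excess loss} on a fresh document $z$. Our main result, Theorem~\ref{thm:main}, says that
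\begin{quote}
\emph{the number of bits a model must retain about a training work is at most the excess loss on an unseen work, up to a logarithmic term.}
\end{quote}
The result has the following features.

\begin{description}
\item[Any learner.] We assume no stability, robustness or parametric form. Models trained on different shards may be almost disjoint.
\item[Unlimited use.] The budget $k$ is attached to the protected work. It does not grow with the length or number of outputs, and it covers adaptive prompts and access to the weights.
\item[Bounded degradation.] With $N>n$ documents, the excess cross-entropy is multiplied by at most $N/(N-n)$, up to an additive term. The comparison holds for all test distributions at once.
\item[Optimal budget.] For $N=n+1$, any model with bounded excess cross-entropy may have to retain $r-2$ bits (Theorem~\ref{thm:exact}). For $N=O(n)$, a model of comparable quality may have to retain $\Omega(r)$ bits (Theorem~\ref{thm:product}).
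\end{description}

The construction draws an imaginary source from a posterior distribution and publishes what the base learner would learn, on average, from that source. The imaginary source can be a useless model of the real one. The key step, Lemmas~\ref{lem:identity} and~\ref{lem:certificate}, shows that the average model learned from it is nevertheless a good one. A minimax argument then removes the prior.

\paragraph{Organization.}
Section~\ref{sec:def} gives the definition and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:lower} proves lower bounds. Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier work and open questions. The remaining proofs are in the appendix.

\paragraph{Note / Disclaimer.}
Our statements are mathematical. Whether a given $k$ is legally adequate is a separate matter. The algorithm of Theorem~\ref{thm:main} is not claimed to be efficient, and we report no experiments.

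\section{Lifetime Near Access-Free Generative Modeling}\label{sec:def}

Let $\cZ$ be a finite set of documents, of arbitrary size, and let $\cM$ be the set of distributions on $\cZ$. Both sources and models are elements of $\cM$. A model answers a prompt by conditioning on it. By the chain rule, a KL bound on whole documents also bounds the average KL error on completions. Logarithms are base $2$.

A \emph{base learner} is a map $\cA:\cZ^n\to\cM$, with any random seed fixed. A \emph{training algorithm} $\cT$ is a randomized map from datasets $\cD=(z_1,\dots,z_N)$ to $\cM\cup\{\bot\}$, where $\bot$ means that nothing is released. We write $\cD_{-i}$ for $\cD$ without $z_i$. Until Section~\ref{sec:groups}, each protected work occurs in one document.

\subsection{Lifetime $k$-Near Access-Freeness}

\begin{definition}[Lifetime NAF]\label{def:naf}
Let $k:\cZ\to[0,\infty)$. We say $\cT$ is \emph{lifetime $k$-NAF} if there are distributions $\safe_i(\cdot\mid\cD_{-i})$ on $\cM\cup\{\bot\}$ such that, for every $\cD$, every $i$ and every event $\cE$,
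\[
\Pr[\cT(\cD)\in\cE]\le 2^{k(z_i)}\,\safe_i(\cE\mid\cD_{-i}).
\]
\end{definition}

This is the max-KL condition of~\cite{VKB}, applied to the trained model in place of a single output. Letting $k$ depend on the document allows, for example, a fixed budget per token.

\begin{lemma}[Event bound]\label{lem:event}
Let $\cT$ be lifetime $k$-NAF.
\begin{enumerate}
\item[(a)] Fix $\cD$ and let a user run any randomized procedure on the released model. Every event concerning the result is at most $2^{k(z_i)}$ times as likely as when the model is drawn from $\safe_i(\cdot\mid\cD_{-i})$.
\item[(b)] Let $k$ be constant and $\cD\sim P^N$. Let $V_z$ be the set of outputs substantially similar to $z$, and let $s(z)$ be a summary of $z$. Suppose that $\Pr_{z\sim P}[y\in V_z\mid s(z)]\le2^{-h}$ for all $y$ and all values of the summary. Then a user who holds the model, $\cD_{-i}$ and $s(z_i)$ produces an element of $V_{z_i}$ with probability at most $2^{k-h}$.
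\end{enumerate}
\end{lemma}
\begin{proof}
For (a), integrate the probability of the event given the model against both sides of Definition~\ref{def:naf}. For (b), use (a) to replace $\cT$ by $\safe_i$. The user's output is then independent of $z_i$ given $s(z_i)$, so it lies in $V_{z_i}$ with probability at most $2^{-h}$.
\end{proof}

Taking $s(z)$ to be the unprotected ideas in $z$, part (b) covers both attacks of~\cite{Cohen}: many prompts, and prompts derived from the work.

\subsection{Further Discussion}

\paragraph{How the base learner is measured.}
Fix a \emph{budget} $r:\cZ\to[0,\infty)$. For a source $P$, draw $S\sim P^n$ and $z\sim P$ independently, put $q=\cA(S)$, and define
\[
\ex(P)=\E\log\frac{P(z)}{q(z)}=\E\,\KL(P\|q),
\qquad
\tau(P)=\Pr\Bigl[\log\frac{P(z)}{q(z)}>r(z)\Bigr].
\]
Thus $\ex(P)$ is the cross-entropy of the learner minus the entropy of the source. Lemma~\ref{lem:event}(b) is useful when the budget is smaller than the number $h$ of original bits in a work. As the learner improves, the budget it needs falls while $h$ stays fixed.

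\paragraph{The randomness of training.}
The probabilities in Definition~\ref{def:naf} are over the coins of $\cT$, which must stay secret. Randomness is unavoidable here, because enough samples distinguish any two different fixed models.

\paragraph{Comparison with differential privacy.}
An $\varepsilon$-differentially private algorithm is lifetime $(\varepsilon\log e)$-NAF. Our condition is one-sided, and at large $k$ it allows a user to learn whether a known work was in the dataset. It is therefore no privacy guarantee. The relaxation saves data: Theorem~\ref{thm:product} shows that reaching $k\le1$ can take $\Omega(\sqrt r)$ times as many documents as reaching $k=O(r)$.

\section{Algorithms for Lifetime Protection}\label{sec:alg}

\subsection{The \textsf{CP-Posterior} Algorithm}

Let $N>n$. Given $\cD$, define $N$ \emph{reference models}
\[
q_i=\cA(z_{i+1},\dots,z_{i+n}),\qquad\text{indices modulo }N.
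\]
The model $q_i$ does not see $z_i$, and each document is seen by exactly $n$ reference models.

\begin{theorem}[Max-KL]\label{thm:main}
For every base learner $\cA$, every $N>n$, every budget $r$ and every $\beta\in(0,1)$, there is a training algorithm $\cT$ on $N$ documents with the following properties.
\begin{itemize}
\item (Protection) $\cT$ is lifetime $k$-NAF with
\[
k(z)=r(z)+\log(2N/\beta).
\]
\item (Quality) For every dataset, with probability one, the output is $\bot$ or a model $p$ such that for all $Q\in\cM$,
\[
\KL(Q\|p)\le\frac{N}{N-n}\cdot\frac1N\sum_{i=1}^N\KL(Q\|q_i)+\frac{n}{N-n}\log\frac1\beta .
\]
\item (Availability) For every source $P\in\cM$,
\[
\Pr_{\cD\sim P^N}[\cT(\cD)=\bot]\le N\tau(P)+2\beta .
\]
\end{itemize}
\end{theorem}

For $N=2n$ and $Q=P$, the quality bound gives
\[
\E\bigl[\KL(P\|p)\mathbf 1_{p\ne\bot}\bigr]\le 2\,\ex(P)+\log(1/\beta).
\]
The additive term in $k$ is below $55$ bits for $N=10^{10}$ and $\beta=2^{-20}$. One way to control $\tau$ is through a moment. If $\E[P(z)/q(z)]\le2^\rho$, then $r=\rho+\log(N/\beta)$ gives $N\tau(P)\le\beta$ by Markov's inequality. A model is then released with probability at least $1-3\beta$, and $k=\rho+2\log(N/\beta)+1$.

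When only the mean excess loss is known, we obtain an average-case guarantee in the other divergence of~\cite{VKB}. It has no tail condition and no additive terms.

\begin{theorem}[KL]\label{thm:kl}
For every $\cA$ and $N>n$ there are a training algorithm $\cT$ that never outputs $\bot$ and distributions $\safe_i(\cdot\mid\cD_{-i})$ such that, for every $P\in\cM$, with $\cD\sim P^N$ and $p\sim\cT(\cD)$,
\[
\E\,\KL(P\|p)+\frac1N\sum_{i=1}^N\E\,\KL\bigl(\cT(\cD)\,\big\|\,\safe_i(\cdot\mid\cD_{-i})\bigr)
\le\Bigl(\frac N{N-n}+1\Bigr)\ex(P).
\]
\end{theorem}

We first design an algorithm for a given prior. Let $\pi$ be a finitely supported distribution over sources. Let $\mu$ be the law of a sequence of documents drawn i.i.d.\ from a source $\theta\sim\pi$. Write $\pi(\cdot\mid S)$ for the posterior and $\mu(\cdot\mid S)$ for the law of further documents given $S$. For a source $\theta$, define its \emph{average model}
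\[
\bar\theta=\E_{S\sim\theta^n}[\cA(S)]\in\cM .
\]
Finally, put $a=N/n>1$, let $g(z)$ be the geometric mean of the reference probabilities $q_i(z)$, and define
\begin{equation}\label{eq:gamma}
\Gamma(p,\cD)=\sum_{z:\,g(z)>0}\frac{g(z)^a}{p(z)^{a-1}}\in[0,\infty].
\end{equation}

\begin{algo}[\textsf{CP-Posterior} with prior $\pi$]\label{alg:post}\leavevmode
\begin{enumerate}
\item If $\mu(\cD)=0$, return $\bot$. Otherwise draw $\theta\sim\pi(\cdot\mid\cD)$.
\item \emph{Access test.} If $\theta(z_i)>2^{k(z_i)-1}\mu(z_i\mid\cD_{-i})$ for some $i$, return $\bot$.
\item \emph{Quality test.} If $\Gamma(\bar\theta,\cD)>1/\beta$, return $\bot$.
\item Return $\bar\theta$.
\end{enumerate}
\end{algo}

Before the proof, we show why two simpler choices of output fail.

\begin{example}\label{ex:fail}
\emph{Publishing a model trained on the real data.} Let the source be uniform on the graph of a polynomial of degree at most $n$ over a large finite field. Suppose its coefficient of $x^n$ lies in a known set of size $2^r\ge2$. Given $n$ distinct points, the natural learner mixes the $2^r$ consistent graphs, and its excess loss is at most $r$. These graphs cross exactly at the training points, so the model reveals all of them.

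\emph{Publishing $\theta$.} Let the source be uniform on a random subset of $\cZ$ of density $2^{-r}$, where $\cZ$ is very large. The learner that returns the uniform distribution has excess loss $r$. A posterior draw $\theta$ is uniform on an almost unrelated subset, so typically $\KL(P\|\theta)=\infty$.
\end{example}

\paragraph{Bounded degradation.}
The quantity $\Gamma$ certifies the quality of a model without any reference to the source.

\begin{lemma}\label{lem:identity}
Suppose $\Gamma=\Gamma(p,\cD)<\infty$. Let $Q\in\cM$, and let $L$ be the average of $\KL(Q\|q_i)$ over the reference models. If $L<\infty$, then
\[
(a-1)\KL(Q\|p)+\KL(Q\|G)=aL+\log\Gamma,
\]
where $G$ is the distribution proportional to the summands of~\eqref{eq:gamma}. In particular,
\[
\KL(Q\|p)\le\frac{aL+\log\Gamma}{a-1}.
\]
\end{lemma}
\begin{proof}
On the support of $Q$ we have $g>0$ because $L<\infty$, and then $p>0$ because $\Gamma<\infty$. So $\Gamma>0$, and on this support
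\[
\log\frac{Q}{G}=a\log\frac Qg-(a-1)\log\frac Qp+\log\Gamma .
\]
Take the expectation under $Q$, and use $\E_Q\log(Q/g)=L$ and $\KL(Q\|G)\ge0$.
\end{proof}

\begin{lemma}\label{lem:certificate}
For every source $\theta$, we have $\E_{\cD\sim\theta^N}\,\Gamma(\bar\theta,\cD)\le1$.
\end{lemma}
\begin{proof}
We use Finner's inequality~\cite{Finner}: if nonnegative functions $f_1,\dots,f_N$ of independent random variables are such that each variable enters exactly $n$ of them, then $\E\prod_if_i^{1/n}\le\prod_i(\E f_i)^{1/n}$.

Fix $z$ and take $f_i=q_i(z)$, whose mean is $\bar\theta(z)$. This gives
\[
\E\,g(z)^a=\E\prod_iq_i(z)^{1/n}\le\bar\theta(z)^a .
\]
If $\bar\theta(z)=0$, then $g(z)=0$ almost surely and $z$ contributes nothing. Otherwise its expected contribution to $\Gamma$ is at most $\bar\theta(z)$. Sum over $z$.
\end{proof}

Together, the two lemmas say that \emph{any} source under which the data are typical has an average model that is good for the true source. The two sources need not be close in any sense.

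\paragraph{Removing the prior.}
We use the following form of the minimax theorem, proved in Appendix~\ref{app:minimax}.

\begin{lemma}\label{lem:minimax}
Let $\mathfrak T$ be a compact convex subset of a topological vector space. For each $P\in\cM$, let $c(\cdot,P):\mathfrak T\to[0,\infty]$ be convex and lower semicontinuous, and let $b(P)\in[0,\infty]$. Suppose that for every finitely supported prior $\pi$, some $t\in\mathfrak T$ satisfies $\E_\pi c(t,P)\le\E_\pi b(P)$. Then some $t\in\mathfrak T$ satisfies $c(t,P)\le b(P)$ for all $P\in\cM$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We first analyze Algorithm~\ref{alg:post} for a fixed prior $\pi$.

\emph{Protection.} Let $\safe_i$ return $\bot$ with probability $1/2$. Otherwise it draws $\theta\sim\pi(\cdot\mid\cD_{-i})$ and returns $\bar\theta$. If $\mu(\cD_{-i})=0$, it always returns $\bot$. When $\mu(\cD)>0$, Bayes' rule gives
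\begin{equation}\label{eq:bayes}
\pi(\theta\mid\cD)=\pi(\theta\mid\cD_{-i})\cdot\frac{\theta(z_i)}{\mu(z_i\mid\cD_{-i})}.
\end{equation}
So each $\theta$ that passes the access test has $\pi(\theta\mid\cD)\le2^{k(z_i)}\cdot\frac12\pi(\theta\mid\cD_{-i})$. The output $\bot$ has probability at most $1\le2^{k(z_i)}\cdot\frac12$. Summing over outputs verifies Definition~\ref{def:naf} on every dataset.

\emph{Quality.} Every released model has $\Gamma\le1/\beta$. Lemma~\ref{lem:identity} gives the stated bound, since $a/(a-1)=N/(N-n)$ and $1/(a-1)=n/(N-n)$.

\emph{Availability on average over $\pi$.} Let $P\sim\pi$ and $\cD\sim P^N$. Since $\theta$ is a posterior draw, $(\theta,\cD)$ has the same law as $(P,\cD)$. By Lemma~\ref{lem:certificate} and Markov's inequality, the quality test fails with probability at most $\beta$. If the access test fails at $i$, then
\[
\theta(z_i)>2^{r(z_i)}q_i(z_i)
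\qquad\text{or}\qquad
q_i(z_i)>\frac N\beta\,\mu(z_i\mid\cD_{-i}).
\]
The first event has probability $\E_\pi\tau(P)$. For the second, condition on $\cD_{-i}$. This fixes $q_i$, and $z_i$ has law $\mu(\cdot\mid\cD_{-i})$. Hence $\E[q_i(z_i)/\mu(z_i\mid\cD_{-i})]\le1$, and the event has probability at most $\beta/N$. A union bound gives
\begin{equation}\label{eq:avg}
\Pr[\bot]\le\E_\pi[N\tau(P)+2\beta].
\end{equation}

\emph{Availability for every source.} Let $\mathfrak T$ be the set of tuples $(\cT,\safe_1,\dots,\safe_N)$ that satisfy Definition~\ref{def:naf} with our $k$, and in which each $\cT(\cD)$ is supported on
\[
\{\bot\}\cup\{p:\Gamma(p,\cD)\le1/\beta\}.
\]
Such a tuple consists of finitely many probability measures on the compact space $\cM\cup\{\bot\}$, in which $\bot$ is isolated. Give these measures the weak topology. The inequality in Definition~\ref{def:naf} is a closed convex condition, since it can be tested against nonnegative continuous functions. The support condition is also closed and convex, since $\Gamma(\cdot,\cD)$ is lower semicontinuous. Thus $\mathfrak T$ is compact and convex.

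The cost $c(\cT,P)=\Pr_{\cD\sim P^N}[\cT(\cD)=\bot]$ is affine and continuous. By~\eqref{eq:avg}, Lemma~\ref{lem:minimax} applies with $b(P)=N\tau(P)+2\beta$. The resulting element of $\mathfrak T$ has all three properties. \qed

\paragraph{Protection without extra data.}
For a Bayes-optimal learner, the term $\KL(Q\|G)$ in Lemma~\ref{lem:identity} cancels most of the degradation. For a prior $\pi$, define the \emph{learning curve}
\[
e_t=\E\,\KL\bigl(P\,\|\,\mu(\cdot\mid S)\bigr),\qquad P\sim\pi,\ S\sim P^t,
\]
where $\mu(\cdot\mid S)$ is the law of the next document.

\begin{proposition}\label{prop:curve}
Let $n=N-1$ and $\cA(S)=\mu(\cdot\mid S)$. Run Algorithm~\ref{alg:post} without the quality test. It remains lifetime $k$-NAF and satisfies~\eqref{eq:avg}. For $P\sim\pi$ and $\cD\sim P^N$,
\[
\E\bigl[\KL(P\|p)\mathbf 1_{p\ne\bot}\bigr]\le e_N+N(e_{N-1}-e_N).
\]
\end{proposition}

Where the curve follows a power law $e_t=ct^{-\alpha}$, the right-hand side is $(1+\alpha+O(1/N))e_N$. The protected model is then within a factor of about $1+\alpha$ of the best unprotected model trained on the same data.

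\subsection{A Black-Box Oracle Algorithm}\label{sec:oracle}

We now replace the posterior draw by a synthetic corpus that the learner writes itself. Suppose $\cA$ accepts datasets of every size. As in~\cite{VKB}, suppose we can sample from its models and compute their probabilities.

To \emph{continue} a dataset $S$ for $T$ steps, draw $y_t\sim\cA(S,y_1,\dots,y_{t-1})$ for $t=1,\dots,T$. Let $\cA^T(\cdot\mid S)$ be the law of $Y=(y_1,\dots,y_T)$.

\begin{algo}[\textsf{CP-Self} with integer parameter $s\ge1$]\label{alg:self}\leavevmode
\begin{enumerate}
\item Draw $T$ uniformly from $\{N,2N,\dots,sN\}$, and draw $Y\sim\cA^T(\cdot\mid\cD)$.
\item If $\cA^T(Y\mid\cD)>2^{k(z_i)-1}\cA^T(Y\mid\cD_{-i})$ for some $i$, return $\bot$.
\item Discard $\cD$ and return the model $p_Y=\E_{S\sim\cA^n(\cdot\mid Y)}[\cA(S)]$, represented by $Y$.
\end{enumerate}
\end{algo}

To sample from $p_Y$, continue $Y$ for $n$ steps, train on those $n$ documents alone, and sample from the result.

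\begin{theorem}[Guarantees for \textsf{CP-Self}]\label{thm:self}
Let $N=Kn$ for an integer $K\ge2$, and let $k(z)=r(z)+\log(2N/\beta)$.
\begin{itemize}
\item (Protection) For every $\cA$, \textsf{CP-Self} is lifetime $k$-NAF.
\item (Oracle complexity) Training makes $O(sN^2)$ calls to $\cA$ and its models. Sampling from $p_Y$ makes $O(n)$ calls.
\item (Quality and availability) Suppose $\cA(S)=\mu(\cdot\mid S)$ for a prior $\pi$, and let $P\sim\pi$ and $\cD\sim P^N$. Then
\[
\E\bigl[\KL(P\|p)\mathbf 1_{p\ne\bot}\bigr]\le\frac K{K-1}\,e_n+\frac{N}{s(K-1)}\,e_N .
\]
Moreover $\Pr[\bot]\le N\E_\pi\tau(P)+\beta$, with $\tau$ computed for $N-1$ training documents.
\end{itemize}
\end{theorem}

With $s=N$, the second term of the quality bound is at most $e_N$. Protection does not depend on the learner being Bayesian or on the prior being right.

\subsection{Works That Occur in Several Documents}\label{sec:groups}

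Suppose a work may occur in up to $m$ documents. Following~\cite{VKB}, split the data into $m+1$ shards, so that some shard misses the work. We protect all groups of at most $m$ documents at once. The algorithm therefore need not know which documents share a work.

\begin{theorem}\label{thm:groups}
Let $N=(m+1)n$, and let $q_1,\dots,q_{m+1}$ be trained by $\cA$ on disjoint shards. For every $r$ and $\beta$ there is a training algorithm $\cT$ with the following properties.
\begin{itemize}
\item For each nonempty set $I$ of at most $m$ indices, there are distributions $\safe_I(\cdot\mid\cD_{-I})$ with $\Pr[\cT(\cD)\in\cE]\le2^{k_I}\safe_I(\cE\mid\cD_{-I})$ for all $\cD$ and $\cE$, where
\[
k_I=\sum_{i\in I}\bigl(r(z_i)+\log N\bigr)+\log(4/\beta).
\]
\item On every dataset, almost every released model satisfies, for all $Q\in\cM$,
\[
\KL(Q\|p)\le\frac1m\Bigl(\sum_{j=1}^{m+1}\KL(Q\|q_j)+\log\frac1\beta\Bigr).
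\]
\item For every source $P$, we have $\Pr[\bot]\le mN\tau(P)+2\beta$.
\end{itemize}
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The first bound shows that the coefficient of $r$ in Theorem~\ref{thm:main} cannot be lowered, even if we accept a far worse model.

\begin{theorem}\label{thm:exact}
Let $n,r\ge1$ be integers, and let $R\ge0$ and $\tau_0>0$. There are a domain, a family of sources and a base learner with the following properties.
\begin{itemize}
\item At the constant budget $r$, every source in the family has $\tau(P)\le\tau_0$ and $\ex(P)\le r+1$.
\item Let $\cT$ be lifetime $k$-NAF on $N=n+1$ documents, with $k$ constant. If for every source in the family it releases a model with $\KL(P\|p)\le R$ with probability at least $1/2$, then $k\ge r-2$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the first family of Example~\ref{ex:fail}. Put $\Lambda=\lfloor2^{2R+2}\rfloor+1$. Take a finite field with $|\F|\ge2^{r+2}n\Lambda$ and a set $B\subseteq\F$ of size $2^r$. Let $\cZ=\F^2$. For each polynomial $f$ of degree at most $n$ whose coefficient of $x^n$ lies in $B$, let $P_f$ be uniform on the graph of $f$.

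Given $n$ points with distinct first coordinates, $\cA$ returns the uniform mixture of the $2^r$ consistent sources. Otherwise it returns the uniform distribution on $\cZ$. Then $\tau(P_f)\le n^2/|\F|$ and $\ex(P_f)\le r+n^2\log|\F|/|\F|$. This gives the first claim for large $\F$.

Let $L(p)=\{f:\KL(P_f\|p)\le R\}$ and $L(\bot)=\emptyset$. We claim that $|L(p)|<\Lambda$. Every set $E$ satisfies $\KL(P_f\|p)\ge P_f(E)\log(1/p(E))-1$. So for $f\in L(p)$, a set containing at least half the graph of $f$ has $p$-mass at least $2^{-2R-2}$. Two graphs share at most $n$ points. Among any $\Lambda$ graphs, each therefore has at least half its points outside the others. If all $\Lambda$ were in $L(p)$, these disjoint sets would have total mass above $1$.

We may assume $k\le r$. Draw $f$ uniformly, $\cD\sim P_f^N$ and $p\sim\cT(\cD)$. Consider the event that $z_1$ lies on the graph of a member of $L(p)$ other than $f$. If $p$ were drawn from $\safe_1$, it would be independent of $z_1$ given $f$, and this event would have probability at most $n\Lambda/|\F|$. Its actual probability is thus at most $2^kn\Lambda/|\F|\le1/4$. Hence, with probability at least $1/4$, the polynomial $f$ is the unique member of $L(p)$ passing through $z_1$.

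Now replace $\cT$ by $\safe_N$. We obtain a procedure that recovers $f$ from $z_1,\dots,z_n$ with probability at least $2^{-k}/4$. The $n$ lower coefficients of $f$ are uniform, so the coefficient of $x^n$ is independent of these $n$ documents. It is uniform on $B$, and therefore $2^{-k}/4\le2^{-r}$.
\end{proof}

The second bound applies to any amount of data, and to the weaker guarantee of Theorem~\ref{thm:kl}.

\begin{theorem}\label{thm:product}
Let $\cZ=\{\pm1\}^d$ and $\rho=3d/(2n)$. There is a base learner with $\E[P(z)/q(z)]\le2^\rho$, and hence $\ex(P)\le\rho$, for every product distribution $P$.

Let $\cT$ be any training algorithm on $N$ documents, with $\bot$ scored as the uniform model. Suppose that for every product distribution $P$,
\[
\E\,\KL(P\|p)\le c\rho
\qquad\text{and}\qquad
\frac1N\sum_i\E\,\KL\bigl(\cT(\cD)\,\|\,\safe_i(\cdot\mid\cD_{-i})\bigr)\le k,
\]
where $0<c\le n/15$. Then
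\[
k\ge\frac{\rho}{135\,c}\Bigl(\frac nN\Bigr)^2 .
\]
\end{theorem}

Lifetime $k$-NAF with constant $k$ implies the second hypothesis. So at constant data overhead and constant degradation, the optimal budget is $\Theta(\rho)$ once $\rho\ge\log N$. Reaching $k\le1$ at constant degradation requires $N=\Omega(n\sqrt\rho)$.

\section{Related Works}\label{sec:related}

The closest work is that of Vyas, Kakade and Barak~\cite{VKB}. We take from it the one-sided definition, the use of shards, and the geometric mean of reference models. Our access tests apply their \textsf{CP-k} threshold to a whole model or corpus. Later NAF methods concern fusion of models, retrieval, and selection among samples~\cite{Abad,Golatkar,Vij}. They bound the law of served outputs.

Elkin-Koren, Hacohen, Livni and Moran~\cite{EHLM} compare NAF with privacy and question both as legal standards. Cohen~\cite{Cohen} identified the failure under repeated use and proved that differential privacy gives a clean-room guarantee. Lemma~\ref{lem:event} follows his view of the user. His clean room reruns the same training algorithm, whereas we allow a separate safe algorithm, as~\cite{VKB} does.

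Afzali et al.~\cite{Afzali} prove that every class of distributions learnable in total variation is privately learnable. If $n$ samples suffice without privacy, their realizable bound uses the learner at error of order $1/n$, and their agnostic bound is quadratic in $n$. Their protection is much stronger than ours. Our theorem needs only twice the data and applies to learners with almost trivial accuracy in total variation. To our knowledge, it is the first general reduction that protects the whole model in this regime at constant data overhead.

Several ingredients are known. Posterior sampling is differentially private when the log-likelihood is bounded~\cite{Dimitrakakis,WFS}, and its average KL leakage is tied to generalization~\cite{WLF}. The identity between Bayes excess log loss and conditional mutual information, which underlies~\eqref{eq:bayes}, is studied in~\cite{XR}. Synthetic data from the posterior predictive go back to Rubin~\cite{Rubin}, and the feedback loop in \textsf{CP-Self} is predictive resampling~\cite{FHW}. The model $\bar\theta$ is a parametric form of bagging~\cite{Breiman}. Passing from priors to worst-case sources is standard in universal prediction~\cite{Haussler}. What we add is the degradation bound for $\bar\theta$, which holds even when the posterior draw has infinite loss, and the resulting reduction from an arbitrary learner with worst-case protection.

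Brown et al.~\cite{Brown} and Feldman, Kornowski and Lyu~\cite{FKL} give prediction problems in which memorization is necessary. Our results give a general upper bound for generative modeling, on the information retained about one document given the others. Theorem~\ref{thm:product} adapts the fingerprinting method of~\cite{BSU,KLSU} to models that need not be product distributions and are scored by log loss.

\section{Discussion}\label{sec:discussion}

Near access-freeness was proposed as a requirement cheaper than privacy and suited to copyright. We have shown that it remains cheap when it must survive unlimited use. Twice the data suffices for any learner, and the number of bits at risk is the learner's excess loss.

Three limitations remain. First, our efficient algorithm has proven quality and availability only for Bayesian learners with a correct prior. Second, Theorem~\ref{thm:main} promises a release only when documents that exceed their budget are rarer than $1/N$. For heavier tails we have only the average guarantee of Theorem~\ref{thm:kl}. Third, for $N\gg n$ we do not know the best budget in max-KL, which our bounds place between order $r(n/N)^2$ and $r+O(\log N)$.

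\begin{thebibliography}{99}\small
\bibitem{Abad} J.~Abad, K.~Donhauser, F.~Pinto, F.~Yang. Copyright-protected language generation via adaptive model fusion. ICLR, 2025.
\bibitem{Afzali} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
\bibitem{Breiman} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 1996.
\bibitem{Brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
\bibitem{BSU} M.~Bun, T.~Steinke, J.~Ullman. Make up your mind: the price of online queries in differential privacy. SODA, 2017.
\bibitem{Cohen} A.~Cohen. Blameless users in a clean room: defining copyright protection for generative models. arXiv:2506.19881, 2025.
\bibitem{Dimitrakakis} C.~Dimitrakakis, B.~Nelson, A.~Mitrokotsa, B.~Rubinstein. Robust and private Bayesian inference. ALT, 2014.
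\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{EHLM} N.~Elkin-Koren, U.~Hacohen, R.~Livni, S.~Moran. Can copyright be reduced to privacy? arXiv:2305.14822, 2023.
\bibitem{FKL} V.~Feldman, G.~Kornowski, X.~Lyu. Trade-offs in data memorization via strong data processing inequalities. COLT, 2025.
\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 1992.
\bibitem{FHW} E.~Fong, C.~Holmes, S.~Walker. Martingale posterior distributions. \emph{J.\ Royal Statistical Society B}, 2023.
\bibitem{Golatkar} A.~Golatkar et al. CPR: retrieval augmented generation for copyright protection. CVPR, 2024.
\bibitem{Haussler} D.~Haussler. A general minimax result for relative entropy. \emph{IEEE Trans.\ Information Theory}, 1997.
\bibitem{KLSU} G.~Kamath, J.~Li, V.~Singhal, J.~Ullman. Privately learning high-dimensional distributions. COLT, 2019.
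\bibitem{VA3} X.~Li, Q.~Shen, K.~Kawaguchi. VA3: virtually assured amplification attack on probabilistic copyright protection for text-to-image generative models. CVPR, 2024.
\bibitem{Rubin} D.~Rubin. Discussion: statistical disclosure limitation. \emph{J.\ Official Statistics}, 1993.
\bibitem{Vij} J.~Vijayavallabh. What does a copyright budget certify? An exact threshold for per-token meters, and a length-independent certificate for selection. arXiv:2605.28001, 2026.
\bibitem{VKB} N.~Vyas, S.~Kakade, B.~Barak. On provable copyright protection for generative models. ICML, 2023. arXiv:2302.10870.
\bibitem{WFS} Y.-X.~Wang, S.~Fienberg, A.~Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
\bibitem{WLF} Y.-X.~Wang, J.~Lei, S.~Fienberg. On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. Privacy in Statistical Databases, 2016.
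\bibitem{XR} A.~Xu, M.~Raginsky. Minimum excess risk in Bayesian learning. \emph{IEEE Trans.\ Information Theory}, 2022.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:alg}}

In both appendices we use the Donsker--Varadhan inequality: $\E_\nu\log W\le\KL(\nu\|\nu')+\log\E_{\nu'}W$ for all distributions $\nu,\nu'$ and all $W\ge0$ for which the right-hand side is finite.

\subsection{Proof of Lemma~\ref{lem:minimax}}\label{app:minimax}

The sets $\{t:c(t,P)\le b(P)+\eta\}$ are closed. By compactness, it suffices to show that they intersect for each $\eta>0$ and each finite list $P_1,\dots,P_\ell$ of sources with finite $b(P_j)$. Define
\[
U=\{u\in\mathbb R^\ell:\text{some }t\in\mathfrak T\text{ has }c(t,P_j)-b(P_j)\le u_j\text{ for all }j\}.
\]
This set is convex. It is nonempty, by the hypothesis for the uniform prior $\pi_0$.

Suppose $U$ misses the open convex set $\{u:u_j<\eta\text{ for all }j\}$. Then a hyperplane separates the two sets. Its normal is nonnegative, because the second set is unbounded below in each coordinate. After scaling, we get a prior $\pi$ with $\langle\pi,u\rangle\ge\eta$ for all $u\in U$.

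Apply the hypothesis to $\pi'=(1-\gamma)\pi+\gamma\pi_0$ with $\gamma\in(0,1)$. Since $\pi'$ has full support, the resulting $t$ has finite costs. So the vector $u_j=c(t,P_j)-b(P_j)$ lies in $U$, and
\[
0\ge\langle\pi',u\rangle\ge(1-\gamma)\eta-\gamma\max_jb(P_j).
\]
This is false for small $\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}

Let $\mathfrak T$ be the set of all tuples $(\cT,\safe_1,\dots,\safe_N)$ with outputs in $\cM$, under the weak topology. Let $c$ and $b$ be the two sides of the claimed inequality. The cost $c$ is convex and lower semicontinuous, because KL divergence is jointly convex and weakly lower semicontinuous. By Lemma~\ref{lem:minimax}, it suffices to prove the inequality on average over a finitely supported prior $\pi$ with $\E_\pi\ex(P)<\infty$.

Let $\cT$ return $\bar\theta$ for $\theta\sim\pi(\cdot\mid\cD)$, and let $\safe_i$ return $\bar\theta$ for $\theta\sim\pi(\cdot\mid\cD_{-i})$. On inputs of probability zero they return any fixed model.

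As before, $(\theta,\cD)$ has the law of $(P,\cD)$. Lemma~\ref{lem:certificate} and Jensen's inequality give $\E\log\Gamma(\bar\theta,\cD)\le0$. Lemma~\ref{lem:identity} with $Q=P$ then gives
\[
\E\,\KL(P\|\bar\theta)\le\frac N{N-n}\E_\pi\ex(P).
\]
By data processing and~\eqref{eq:bayes},
\[
\E\,\KL\bigl(\cT(\cD)\,\|\,\safe_i(\cdot\mid\cD_{-i})\bigr)
\le\E\log\frac{\theta(z_i)}{\mu(z_i\mid\cD_{-i})}
=\E_\pi\ex(P)-\E\,\KL\bigl(\mu(\cdot\mid\cD_{-i})\,\|\,q_i\bigr).
\]
This is at most $\E_\pi\ex(P)$. Average over $i$ and add the two bounds. \qed

\subsection{Proof of Proposition~\ref{prop:curve}}

The proof of protection did not use the quality test, and dropping it can only lower $\Pr[\bot]$. Take $a=N/(N-1)$ and $Q=P$ in Lemma~\ref{lem:identity}, and multiply by $N-1$:
\[
\KL(P\|\bar\theta)+(N-1)\KL(P\|G)=\sum_i\KL(P\|q_i)+(N-1)\log\Gamma .
\]
The expectation of the right-hand side is at most $Ne_{N-1}$.

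The distribution $G$ is computed from $\cD$ and $\theta$, and $\theta$ is independent of $P$ given $\cD$. The Bayes predictor minimizes expected log loss among all such randomized predictors, so $\E\,\KL(P\|G)\ge e_N$. Hence $\E\,\KL(P\|\bar\theta)\le Ne_{N-1}-(N-1)e_N$. Restricting to the event of release only lowers the expectation. \qed

\subsection{Proof of Theorem~\ref{thm:self}}

\emph{Protection and complexity.} Let $\safe_i$ return $\bot$ with probability $1/2$. Otherwise it draws $T$, then $Y\sim\cA^T(\cdot\mid\cD_{-i})$, and returns $p_Y$. The test in step 2 gives Definition~\ref{def:naf} exactly as in Theorem~\ref{thm:main}. The argument also applies when $Y$ itself is released. The test evaluates $N+1$ products of $T\le sN$ probabilities.

\emph{Availability.} For the Bayes predictor, $\cA^T(\cdot\mid S)=\mu(\cdot\mid S)$. So, given $T$, the sequence $(\cD,Y)$ has law $\mu$. We may regard it as i.i.d.\ from an auxiliary source $\theta\sim\pi$. By Bayes' rule,
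\[
\frac{\mu(Y\mid\cD)}{\mu(Y\mid\cD_{-i})}
=\frac{\mu(z_i\mid\cD_{-i},Y)}{\theta(z_i)}\cdot\frac{\theta(z_i)}{\mu(z_i\mid\cD_{-i})}.
\]
Given $(\theta,\cD_{-i},Y)$, the first factor has mean at most $1$. It therefore exceeds $N/\beta$ with probability at most $\beta/N$. The second factor exceeds $2^{r(z_i)}$ with probability $\E_\pi\tau(P)$. Take a union bound over $i$.

\emph{Quality.} Split $\cD$ into shards $\cD_1,\dots,\cD_K$ and use $q_j=\cA(\cD_j)$ as the reference models. The proof of Lemma~\ref{lem:identity} is unchanged, with $a=K$ and
\[
\Gamma(p,\cD)=\sum_{z:\,g(z)>0}\frac{\prod_jq_j(z)}{p(z)^{K-1}} .
\]
Given $Y$, each shard has law $\mu(\cdot\mid Y)$ by exchangeability, so $\E[q_j\mid Y]=p_Y$. If the shards were independent given $Y$, then $\Gamma(p_Y,\cD)$ would have mean $1$. For fixed $T$, the Donsker--Varadhan inequality therefore gives
\[
\E\log\Gamma(p_Y,\cD)\le\sum_jH(\cD_j\mid Y)-H(\cD\mid Y),
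\]
where $H$ is Shannon entropy.

The entropy of one document given $t$ others is $\E_\pi H(P)+e_t$, which is nonincreasing in $t$. By the chain rule, the right-hand side above is at most $N(e_T-e_{T+N})$. Its average over $T$ telescopes to at most $Ne_N/s$. Now apply Lemma~\ref{lem:identity} with $Q=P$ and take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:groups}}

Define $\Gamma$ using the $m+1$ shard models, with $a=m+1$. Lemma~\ref{lem:identity} is unchanged. Lemma~\ref{lem:certificate} holds because the shards are independent under $\theta^N$.

In Algorithm~\ref{alg:post}, replace the access test by the requirement that
\[
\prod_{i\in I}\theta(z_i)\le2^{k_I-1}\mu(z_I\mid\cD_{-I})\qquad\text{whenever }1\le|I|\le m .
\]
Let $\safe_I$ return $\bot$ with probability $1/2$, and otherwise $\bar\theta$ for $\theta\sim\pi(\cdot\mid\cD_{-I})$. Protection follows from Bayes' rule as before, and quality from the test $\Gamma\le1/\beta$.

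For each $I$, fix a shard $j(I)$ disjoint from $I$. If the access test fails, one of two events occurs.
\begin{itemize}
\item There are a shard $j$ and an index $i$ outside it with $\theta(z_i)>2^{r(z_i)}q_j(z_i)$. There are $mN$ such pairs, so this has probability at most $mN\E_\pi\tau(P)$.
\item Some $I$ has $\prod_{i\in I}q_{j(I)}(z_i)>(2/\beta)N^{|I|}\mu(z_I\mid\cD_{-I})$. By Markov's inequality given $\cD_{-I}$ and a union bound, this has probability at most
\[
\frac\beta2\sum_{\ell\ge1}\binom N\ell N^{-\ell}\le\beta .
\]
\end{itemize}
The quality test fails with probability at most $\beta$. This proves availability on average over every prior. Lemma~\ref{lem:minimax} removes the prior as in Theorem~\ref{thm:main}, with one safe distribution for each $I$ and each value of $\cD_{-I}$. \qed

\section{Proof of Theorem~\ref{thm:product}}

\emph{The base learner.} Let $q$ be the product distribution that, in each coordinate, gives probability $(X+1)/(n+2)$ to a sign seen $X$ times. If $X$ is binomial with parameters $n$ and $u>0$, then $\E[1/(X+1)]\le1/((n+1)u)$. Summing over the two signs and multiplying over coordinates gives
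\[
\E\frac{P(z)}{q(z)}\le\Bigl(\frac{n+2}{n+1}\Bigr)^d\le2^\rho .
\]

\emph{From a model to a mean estimate.} Draw the mean vector $v$ of $P$ uniformly from $[-1,1]^d$. Draw $\cD\sim P^N$, $p\sim\cT(\cD)$ and a fresh document $w\sim P$. Let $\hat v_j$ be the mean of coordinate $j$ under $p$, conditioned on the earlier coordinates being $w_{<j}$. Set it to $0$ if this is undefined. Put $R=c\rho$, so that $R\le d/10$. The chain rule and Pinsker's inequality give
\[
\sigma^2:=\E\|\hat v-v\|^2\le2R\ln2 .
\]

\emph{Accuracy forces correlation.} Fix $j$ and the other coordinates of $v$. The estimate $\hat v_j$ does not use $w_j$, so it depends on $v_j$ only through $z_{1j},\dots,z_{Nj}$. Let $\phi(t)=\E[\hat v_j\mid v_j=t]$. Differentiating the likelihood gives
\[
(1-t^2)\phi'(t)=\E\Bigl[(\hat v_j-t)\sum_i(z_{ij}-t)\Bigm|v_j=t\Bigr].
\]
Integrating by parts, the average of the left-hand side over $t\in[-1,1]$ is $2\E[v_j\hat v_j]$. This is at least $\frac13-\E(\hat v_j-v_j)^2$. Summing over $j$,
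\begin{equation}\label{eq:corr}
\sum_i\E\langle\hat v-v,z_i-v\rangle\ge\frac d3-\sigma^2\ge0.19\,d .
\end{equation}

\emph{Protection limits correlation.} For $\lambda>0$, let
\[
W_i=\exp\Bigl(\lambda\langle\hat v-v,z_i-v\rangle-\tfrac12\lambda^2\|\hat v-v\|^2\Bigr).
\]
If $p$ is drawn from $\safe_i$, then $\hat v$ is independent of $z_i$ given $v$, and Hoeffding's lemma gives $\E W_i\le1$. The divergence between the real and safe joint laws of $(v,\cD,w,p)$ is $\E\,\KL(\cT(\cD)\|\safe_i(\cdot\mid\cD_{-i}))$. The Donsker--Varadhan inequality, averaged over $i$, gives
\[
\frac1N\sum_i\E\langle\hat v-v,z_i-v\rangle\le\frac{k\ln2}{\lambda}+\lambda R\ln2 .
\]
The infimum of the right-hand side over $\lambda$ is $2\ln2\sqrt{kR}$. With~\eqref{eq:corr}, this yields $kR\ge d^2/(60N^2)$. Substitute $R=c\rho$ and $d=2n\rho/3$. \qed

\end{document}
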